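\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Ep}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}

\title{The price of conditioning\\ in minimum information dependence models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference on the dependence parameter of a minimum information dependence model, like Fisher's exact test, removes the unknown marginal distributions by conditioning on the observed margins. We determine, up to logarithmic factors, how many observations this can cost for two variables. If some test that is valid for all marginal distributions detects an alternative from $n$ observations, then a conditional test detects it from $O(n^3\log^3 n)$ observations. The constant is universal: it does not depend on the sample spaces, the canonical statistics, the parameter or the alternative. The exponent three cannot be lowered, even in a one-parameter model of agreement. For three variables there is no polynomial bound, and conditioning can require $\exp(cn/\log n)$ observations. We also obtain a finite de Finetti theorem for weighted random matchings whose error does not depend on the weights.
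\end{abstract}

\section{Introduction}\label{sec:intro}

Many models of dependence specify the odds ratios of a joint distribution and leave its marginal distributions free. Log-linear models, semiparametric association models \citep{Osius} and entropic optimal transport plans are of this kind. \citet{SeiYano} treat them together as minimum information dependence models. For two variables the density is
\[
p(x_1,x_2)=e^{H(x_1,x_2)}A_1(x_1)A_2(x_2),\qquad H=\theta^\top h,
\]
where the domains are arbitrary and $A_1,A_2$ adjust the marginals. These unknown functions disappear if one conditions on the observed values of each variable and uses only the way in which the values are paired \citep{Kalbfleisch,SeiYano}. For a $2\times2$ table this is the exact test of \citet{Fisher}. Whether it wastes information has been discussed ever since \citep{Barnard,Plackett,Little,Choi}.

The known answers say that little is lost. For a table of fixed size, the conditional maximum likelihood estimator is asymptotically efficient \citep{Haberman}. For Lipschitz $h$ on totally bounded spaces of finite dimension and bounded $\theta$, \citet[Theorem~2]{SeiYano} prove that the conditional and full log likelihood ratios differ by $o(n)$. The conditional distribution and its normalizing constant have been analysed by \citet{Mukherjee}, \citet{Harchaoui}, \citet{Tripathi} and \citet{Duan}. \citet{Jiao} determine when the margins alone distinguish a known joint distribution from independence. These results do not compare conditional with unconditional inference uniformly over the model. Such a comparison is needed when the number of categories, the dimension or the strength of the dependence is large relative to the sample.

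In this paper we make that comparison. Suppose that an unconditional test, valid for all marginal distributions and possibly designed for one alternative, succeeds with $n$ observations. We ask how many observations a conditional test needs. For two variables, the worst case is $n^{3}$ up to logarithmic factors (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The upper bound requires nothing of $H$ beyond measurability. For three variables, the worst case is at least $\exp(cn/\log n)$. Thus the margins can be far from ancillary. For two variables, however, any dependence that can be detected from polynomially many observations can also be detected conditionally from polynomially many.

The upper bound is related to de Finetti's theorem. Classical finite versions are due to \citet{DiaconisFreedman}. Weighted exchangeability was studied by \citet{Barber}, and by \citet{Tang} for finite sequences, with conditions or error terms that involve the weights. Our version, for randomly paired samples, is uniform in the weights (Corollary~\ref{cor:definetti}).

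The proof borrows two ideas. One is the spread lemma of \citet{ALWZ} and \citet{FKNP}, through its proof by posterior resampling due to \citet{MNSZ}. The other is sample compression \citep{LittlestoneWarmuth}. The new ingredients are an inequality that turns a favourable rearrangement of a replicated sample into power for a conditional test (Lemma~\ref{lem:exchange}), and an assignment problem whose dual variables give the adjusting functions when there is no such rearrangement.

Section~\ref{sec:tests} defines the two kinds of test and states the main results. Section~\ref{sec:inference} derives the upper bound from an approximation theorem and gives its consequences for inference. Section~\ref{sec:future} lists the remaining problems. The longer proofs are in Appendix~\ref{app}.

\section{Conditional and unconditional tests}\label{sec:tests}

In this section we define the two sample sizes to be compared, look at an example, and state how far apart they can be.

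\subsection{Definition}

Let $\cX_1,\ldots,\cX_d$ be standard Borel spaces with $\sigma$-finite measures $\dd x_i$, let $\cX=\prod_i\cX_i$, and let $H:\cX\to\mathbb{R}$ be measurable. The null hypothesis $\cE(H)$ is the set of all probability measures of the form
\begin{equation}\label{eq:null}
P(\dd x)=e^{H(x)}\,u_1(\dd x_1)\cdots u_d(\dd x_d)
\end{equation}
with $\sigma$-finite $u_i$. For $H=\theta_0^\top h$ this is the hypothesis $\theta=\theta_0$ with unrestricted marginals. Discrete marginals are allowed even when the spaces are continuous. The alternative $Q$ is any distribution with a density $q$ with respect to $\prod_i\dd x_i$. We write $Q^N$ for its $N$-fold product and $\TV$ for total variation distance.

For a sample $\omega=(x(t))_{t=1}^N$, put $H(\omega)=\sum_tH(x(t))$. A tuple of permutations $\pi\in\mathbb{S}_N^d$ gives the \emph{rearrangement} $\omega\circ\pi$, whose $t$-th observation is $(x_i(\pi_i(t)))_{i=1}^d$. If all $\pi_i$ are equal, we call it a \emph{reordering}. Define a Markov kernel $R$ by
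\begin{equation}\label{eq:R}
R\varphi(\omega)=\frac{\sum_{\pi}e^{H(\omega\circ\pi)}\varphi(\omega\circ\pi)}{\sum_{\pi}e^{H(\omega\circ\pi)}}.
\end{equation}
Rearrangements preserve $(u_1\otimes\cdots\otimes u_d)^N$, so $P^NR=P^N$ for every $P\in\cE(H)$. In other words, $R$ is the null distribution of the sample given the marginal order statistics \citep[Lemma~1]{SeiYano}. The law $R(\omega,\cdot)$ is unchanged if the same kernel is then applied to a fixed subsample, since this only resamples $\pi$ within a coset of a subgroup.

\begin{definition}
A test $\varphi:\cX^N\to[0,1]$ is \emph{valid at level $\alpha$} if $\int\varphi\,\dd P^N\le\alpha$ for all $P\in\cE(H)$. It is a \emph{conditional test of level $\alpha$} if $R\varphi\le\alpha$ everywhere. Let $n(H,Q)$ be the least sample size at which a valid test of level $1/4$ has power at least $3/4$ against $Q$. Let $N(H,Q)$ be the same quantity for conditional tests.
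\end{definition}

Conditional tests are valid, so $n(H,Q)\le N(H,Q)$. Replacing $1/4$ by a smaller error probability changes both quantities by at most a constant factor, by majority vote.

\subsection{An illustrative example}

\begin{example}[agreement]\label{ex:agree}
Two raters classify items into many categories, and $h(x_1,x_2)=1\{x_1=x_2\}$. Put $w=e^{-\theta_0}$ for the null value $\theta_0$. Suppose that the raters agree on every item and that no category is used twice.

Given these margins, the null probability of perfect agreement is close to one as long as $Nw$ is small. A conditional test therefore needs about $1/w$ observations.

The margins themselves say more. Seeing $n$ different categories suggests that at least about $n^2$ categories are in use. Under the null hypothesis, a disagreement then has probability at least about $n^2w$. Hence $n$ agreements are significant once $n^3w$ is large, and an unconditional test needs only about $w^{-1/3}$ observations. Appendix~\ref{app:lower} makes this precise.
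\end{example}

\subsection{Upper and lower bounds}

Our main result says that Example~\ref{ex:agree} is essentially the worst case for two variables.

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ with the following property. Let $d=2$, let $H$ and $Q$ be arbitrary, and suppose that $n=n(H,Q)$ is finite. If $0<\alpha\le1/4$ and
\begin{equation}\label{eq:N}
N\ge C\,n^3\log^3(n+1)\,\log(1/\alpha),
\end{equation}
then some conditional test of level $\alpha$ based on $N$ observations has power at least $1-\alpha$ against $Q$. In particular, $N(H,Q)=O(n^3\log^3(n+1))$.
\end{theorem}

The next theorem shows that the exponent is optimal and that the restriction to two variables is necessary. In both parts the spaces are finite, and the null and the alternative belong to one minimum information dependence model.

\begin{theorem}\label{thm:lower}
The following hold.
\begin{enumerate}
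\item[(1)] For every even $n\ge64$, the model of Example~\ref{ex:agree}, with enough categories, contains a null and an alternative such that $n(H,Q)\le n$ and $N(H,Q)>n^3/4096$.
\item[(2)] For every $k\ge1$, a two-parameter model on $\{0,\ldots,k\}^3$ contains a null and an alternative such that $n(H,Q)\le\lceil(3k+2)\log(8k+8)\rceil$ and $N(H,Q)\ge2^k$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:upper} is proved in Subsection~\ref{sub:mixture} and Appendix~\ref{app:mixture}, and Theorem~\ref{thm:lower} in Appendix~\ref{app:lower}.

\begin{remark}
The proof of Theorem~\ref{thm:upper} uses the fact that the two-way assignment problem has integral optimal solutions. In part (2), the smallest admissible change of the table that preserves the margins is exponentially large. The example relies on cells that are nearly structural zeros. Large moves are a familiar feature of three-way tables; see \citet{DeLoeraOnn} for tables with fixed two-way margins.
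\end{remark}

\section{Inference}\label{sec:inference}

Throughout this section $d=2$.

\subsection{Approximation by mixtures}\label{sub:mixture}

The evidence available to conditional tests is measured by
\[
\varepsilon_N(Q)=\TV(Q^N,Q^NR).
\]
A \emph{null mixture} is a law of the form $\Ep[P^n]$, where $P$ is a random element of $\cE(H)$. A valid test keeps its level under every null mixture.

\begin{theorem}\label{thm:mixture}
For every $\delta\in(0,1)$ there is a constant $C_\delta$, depending only on $\delta$, such that the following holds. If $N\ge C_\delta n^3\log^3(n+1)$ and $\varepsilon_N(Q)\le1/20$, then $Q^n$ is within total variation distance $\delta$ of a null mixture.
\end{theorem}

The proof is given in Appendix~\ref{app:mixture}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $N_0=\lceil C_{1/4}n^3\log^3(n+1)\rceil$. If $\varepsilon_{N_0}(Q)\le1/20$, then by Theorem~\ref{thm:mixture} every valid test of level $1/4$ based on $n$ observations has power at most $1/2$. This contradicts the definition of $n$. Hence there is a set $E$ such that $\psi=1_E-R1_E$ has mean greater than $1/20$ under $Q^{N_0}$. Moreover $|\psi|\le1$ and $R\psi=0$.

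Take $b=\lceil3200\log(1/\alpha)\rceil$ disjoint blocks of $N_0$ observations, and reject when the average of $\psi$ over the blocks is at least $1/40$. Rearranging each block separately preserves $R(\omega,\cdot)$ and makes the $b$ values conditionally independent with mean zero. Hoeffding's inequality bounds both the conditional level and the error under $Q$ by $e^{-b/3200}\le\alpha$.
\end{proof}

The test just constructed depends on $Q$. At a larger polynomial cost, one can keep the original test, and so handle all alternatives at once. The proof is in Appendix~\ref{app:definetti}.

\begin{corollary}[uniform finite de Finetti theorem]\label{cor:definetti}
For every $\delta\in(0,1)$ there is a constant $C'_\delta$ such that the following holds for all $H$, all $M\ge C'_\delta n^6\log^7(n+1)$ and all $\omega\in\cX^M$. Under $R(\omega,\cdot)$, the law of the first $n$ observations is within total variation distance $\delta$ of a null mixture. Consequently, any valid test of level $\alpha$, applied to the first $n$ of $M$ observations, is a conditional test of level $\alpha+\delta$.
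\end{corollary}

\subsection{The exact test and the conditional likelihood}

In a one-parameter model, the usual conditional procedures attain the bound of Theorem~\ref{thm:upper} without knowledge of the alternative or its marginals.

\begin{corollary}\label{cor:exact}
Let $h$ be real-valued, let $\theta_0<\theta_1$, and let the alternative $Q$ belong to $\cE(\theta_1h)$. Suppose that $N$ satisfies \eqref{eq:N} with $n=n(\theta_0h,Q)$.
\begin{enumerate}
\item[(1)] The exact (randomized) conditional test of $\theta_0$ at level $\alpha$, which rejects for large $\sum_th(x(t))$, has power at least $1-\alpha$ against $Q$.
\item[(2)] With probability at least $1-2\alpha$ under $Q$, no $\theta\le\theta_0$ maximizes the conditional likelihood.
\end{enumerate}
The symmetric statements hold for $\theta_0>\theta_1$.
\end{corollary}

\begin{proof}
Given the marginal order statistics, the rearrangement $\pi$ follows an exponential family $f_\theta(\pi)$ with sufficient statistic $\sum_th(x(t))$. By the Neyman--Pearson lemma, the exact test $\varphi$ is the most powerful conditional test. Theorem~\ref{thm:upper} therefore gives (1).

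Under $Q$, the conditional probability of $\{f_{\theta_0}\ge f_{\theta_1}\}$ is at most
\[
\sum_\pi\min(f_{\theta_0},f_{\theta_1})\le\sum_\pi f_{\theta_0}\varphi+\sum_\pi f_{\theta_1}(1-\varphi),
\]
whose expectation is at most $2\alpha$. Outside this event, concavity of $\theta\mapsto\log f_\theta$ gives $f_\theta<f_{\theta_1}$ for all $\theta\le\theta_0$.
\end{proof}

\subsection{Lower bounds for arbitrary tests}

Theorem~\ref{thm:upper} also turns a calculation about permutations into an impossibility result for all valid tests.

\begin{example}[high-dimensional variables]\label{ex:cube}
Let $\cX_1=\cX_2=\{-1,1\}^k$ and $h(x,y)=x^\top y$. Fix distinct $\theta_0,\theta_1>0$, and let $Q\in\cE(\theta_1h)$ have uniform marginals. If the marginals are known, then by the law of large numbers one observation separates $\theta_0$ from $\theta_1$ for large $k$. If they are unknown, exponentially many are needed, as we now show.

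For $\sigma\in\mathbb{S}_N$, put $\Delta_\sigma=\sum_tx(t)^\top\{y(\sigma(t))-y(t)\}$ and $S=\sum_{\sigma\ne\mathrm{id}}e^{\theta_0\Delta_\sigma}$. The reorderings have total weight $1/(1+S)$ in \eqref{eq:R}. So a conditional test of level $1/4$ has power at most $1/4+\Ep\min(1,S)$.

Let $\beta=\min(\theta_0,\theta_1/2)$ and $p=\cosh(\theta_1-\beta)\cosh\beta/\cosh\theta_1\in(0,1)$. The matrix $(e^{axy})_{x,y=\pm1}$ has eigenvalues $2\cosh a$ and $2\sinh a$, with eigenvectors not depending on $a$. Hence a cycle of $\sigma$ of length $l\ge2$ contributes to $\Ep e^{\beta\Delta_\sigma}$ the factor $\{p^l+(1-p)^l\}^k\le\gamma^{kl}$, where $\gamma=\{p^2+(1-p)^2\}^{1/2}<1$. It follows that
\[
\Ep\min(1,S)\le\Ep S^{\beta/\theta_0}\le\sum_{\sigma\ne\mathrm{id}}\Ep e^{\beta\Delta_\sigma}\le\sum_{l\ge2}(N\gamma^k)^l .
\]
Thus $N(\theta_0h,Q)>\gamma^{-k}/3$. Theorem~\ref{thm:upper} gives $n(\theta_0h,Q)\ge c\,\gamma^{-k/3}/k$, with $c>0$ independent of $k$. This happens although the dependence and marginal parameters are orthogonal.
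\end{example}

\section{Future directions}\label{sec:future}

A factor $\log^3n$ separates the two bounds for $d=2$. We do not know whether it can be removed.

The optimal exponent in Corollary~\ref{cor:definetti} lies between three and six, the lower bound coming from Example~\ref{ex:agree}. Exponent three would extend Theorem~\ref{thm:upper} to arbitrary composite alternatives.

For $d\ge3$ we have proved only a lower bound. The true worst case, and the conditions on $H$ under which it is polynomial, remain open. Finally, our results count observations and do not address the time needed to compute the tests.

\appendix
\section{Proof of the results}\label{app}

\subsection{Proof of Theorem~\ref{thm:mixture}}\label{app:mixture}

We draw about $n^2$ values of the first variable and, for each of them, about $n\log n$ replicates of the second. We then look for a rearrangement of these data that the null favours more than $Q$ does. If there is one, Lemma~\ref{lem:exchange} shows that $\varepsilon_N(Q)$ is large. If there is none, linear programming duality produces a null distribution close to the law of the replicates.

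\medskip
\noindent\textbf{Preparation: lemmas.}
Write $\cZ=\cX_1\times\cX_2$ and $[s]=\{1,\ldots,s\}$. An \emph{array} is a matrix $V$ with $s$ rows whose entries are independent with law $Q$. A \emph{transversal} $L=(L_i)_{i\in[s]}$ picks one column in each row, and $V_L=(V_{i,L_i})_{i\in[s]}$.

Let $U\subset[s]$, $A\in\cZ^s$ and $t\in(0,\infty)^s$ be random. We call $(U,A,t)$ \emph{spread} if, for all nonempty $I\subset[s]$ and all measurable $f\ge0$,
\begin{equation}\label{eq:spread}
\Ep\Big[1\{I\subset U\}\,f(A_I)\prod_{i\in I}t_i^{-1}\Big]\le\int f\,\dd Q^{|I|}.
\end{equation}
We omit $U$ when $U=[s]$. The matrix $V[L\leftarrow A]$ is obtained from $V$ by replacing $V_{i,L_i}$ with $A_i$ for each $i\in U$.

The first three lemmas adapt the argument of \citet{MNSZ} to random weights $t_i$.

\begin{lemma}\label{lem:second}
Let $(U,A,t)$ be spread, and let $W\in[0,1]$ be a random variable on the same space. For $u\subset[s]$, let $h_u$ be the density of $\Ep[W;\,U=u,\ A_u\in\cdot\,]$ with respect to $Q^{|u|}$, viewed as a function on $\cZ^s$. Let $V$ be an array, and let $L,L'$ be transversals whose coordinates are independent of each other and of $V$, with point probabilities at most $1/m$. Put $I(u,u')=\{i\in u\cap u':L_i=L_i'\}$. Then, for $b\ge1$,
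\[
\sum_{u,u'}\Ep\big[b^{|I(u,u')|}h_u(V_L)h_{u'}(V_{L'})\big]\le\Ep\Big[W^2\prod_{i\in U}(1+bt_i/m)\Big].
\]
\end{lemma}

\begin{proof}
Let $h^I$ be the density of $\Ep[W;\,I\subset U,\ A_I\in\cdot\,]$. For $f\ge0$, the Cauchy--Schwarz inequality and \eqref{eq:spread} give
\[
\Big(\int fh^I\,\dd Q^{|I|}\Big)^2\le\Ep\Big[W^21\{I\subset U\}\prod_{i\in I}t_i\Big]\int f^2\,\dd Q^{|I|}.
\]
So $\|h^I\|_2^2$ is at most the expectation on the right. This also holds for empty $I$.

Given $L$ and $L'$, the factors $h_u(V_L)$ and $h_{u'}(V_{L'})$ share only the entries in the rows $I=I(u,u')$. The mean of their product is therefore the inner product of the $I$-marginals of $h_u$ and $h_{u'}$. A given set $I$ occurs with probability at most $m^{-|I|}$. Summing over $u,u'\supset I$ bounds the left side of the claim by $\sum_I(b/m)^{|I|}\|h^I\|_2^2$, and the result follows.
\end{proof}

\begin{lemma}\label{lem:resample}
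Let $\xi$ be a random element that includes a spread triple $(U,A,t)$. Let $V$ be an array with $m$ columns and $L$ a uniform transversal, with $\xi,V,L$ independent. Put $V^+=V[L\leftarrow A]$, and let $Z$ be the density of the law of $V^+$ with respect to that of $V$, evaluated at $V^+$. Using fresh randomness, draw $(\xi',L')$ from the conditional law of $(\xi,L)$ given $V^+$. Set
\[
F=\{i\in U\cap U':L_i=L_i'\},\qquad T=\sum_{i\in U}t_i,\qquad T'=\sum_{i\in U'}t_i'.
\]
Then $(\xi,\xi')$ is exchangeable, $A'_i=A_i$ for $i\in F$, and $A_i'=V_{i,L_i'}$ for $i\in U'\setminus F$. Moreover,
\begin{equation}\label{eq:overlap}
\Ep\Big[Z\exp\Big\{|F|-\frac{e(T+T')}{2m}\Big\}\Big]\le1
\qquad\text{and}\qquad \Ep|F|\le\frac{e}{m}\Ep T.
\end{equation}
\end{lemma}

\begin{proof}
The first assertions follow from the construction. Take $W=e^{-eT/(2m)}$. Then
\[
\Ep[W;\,U=u,\ L=l\mid V^+]=m^{-s}h_u(V_l^+)/Z .
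\]
Hence the first expectation in \eqref{eq:overlap} is the left side in Lemma~\ref{lem:second} with $b=e$, and so it is at most one. The second inequality follows from Jensen's inequality, because $\Ep\log Z$ is a Kullback--Leibler divergence and is nonnegative.
\end{proof}

For $D\ge1$, put
\begin{equation}\label{eq:mprime}
m'=\lceil2eD\rceil\,\lceil\log_2(16s)\rceil .
\end{equation}

\begin{lemma}\label{lem:embed}
Let $(A,t)$ be spread with all $t_i\le D$. Then $A$ can be coupled with an array with $m'$ columns so that, with probability at least $15/16$, $A_i$ occurs in row $i$ for every $i$.
\end{lemma}

\begin{proof}
Let $A^0,V^1,V^2,\ldots$ be independent, where $A^0$ has the law of $A$ and each $V^r$ is an array with $\lceil2eD\rceil$ columns. Put $U^0=[s]$. From $A^0,V^1,\ldots,V^r$ and fresh randomness, we construct $(U^r,A^r)$ such that:
\begin{itemize}
\item $A^r$ has the law of $A$;
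\item for $i\notin U^r$, the point $A_i^r$ occurs in row $i$ of one of $V^1,\ldots,V^r$;
\item for $i\in U^r$, we have $A_i^r=A_i^0$.
\end{itemize}
Condition on $V^1,\ldots,V^r$. By the third property and the independence of $A^0$, the triple $(U^r,A^r,(D,\ldots,D))$ is conditionally spread. Apply Lemma~\ref{lem:resample} conditionally, with the array $V^{r+1}$, and set $A^{r+1}=A'$ and $U^{r+1}=F$.

The pair $(U',A')$ has the same conditional law as $(U^r,A^r)$. This gives the first property, and the second for $i\notin U'$. The lemma gives the second property for $i\in U'\setminus F$ and the third for $i\in F$. It also gives $\Ep|U^{r+1}|\le\Ep|U^r|/2$. After $\lceil\log_2(16s)\rceil$ rounds, $U^r$ is empty with probability at least $15/16$.
\end{proof}

The fourth lemma is the link to conditional tests. When $q>0$, put $g=e^H/q$, and write $g(A)=\prod_ig(A_i)$ for a sample $A$.

\begin{lemma}\label{lem:exchange}
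Suppose that $q>0$, $N\ge s(m+m')$ and $\varepsilon_N(Q)\le1/16$. Let $\xi=(A,B,t,w)$ be random, where $B\in\cZ^s$ is a rearrangement of $A$, both $(A,t)$ and $(B,w)$ are spread, and all $t_i\le D$. Define
\[
\Gamma(\xi)=\log\frac{g(B)}{g(A)}-\sum_i\log\Big(1+\frac{w_i}{m}\Big)-\frac{2e\log m'}{m}\sum_it_i,
\qquad \Lambda=12\log m'+\frac{2s}{m}+10 .
\]
Then $\Gamma(\xi)\le\Lambda$ with positive probability.
\end{lemma}

\begin{proof}
Suppose that $\Gamma(\xi)>\Lambda$ almost surely. The density of $Q^NR$ with respect to $Q^N$ is
\[
\ell(\omega)=g(\omega)\,\frac{\sum_\pi q^{\otimes N}(\omega\circ\pi)}{\sum_\pi e^{H(\omega\circ\pi)}},
\]
so $\ell/g$ is invariant under rearrangements.

By Lemma~\ref{lem:embed}, couple $\xi$ with an array $V^*$ with $m'$ columns. Let $V$ be an independent array with $m$ columns, and apply Lemma~\ref{lem:resample} to $\xi$ and $V$. Let $\omega\sim Q^N$ consist of the joint array $(V,V^*)$ and further independent observations. Let $E$ be the event on which all of the following hold:
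\begin{enumerate}
\item[(a)] each $A_i$ occurs in row $i$ of $V^*$;
\item[(b)] $Z\ge1/16$;
\item[(c)] $Z\exp\{|F|-e(T+T')/(2m)\}\le16$;
\item[(d)] $T\le T'$;
\item[(e)] $\ell(\omega)\ge1/2$.
\end{enumerate}
Each of (a)--(c) fails with probability at most $1/16$; for (b) we use $\Ep Z^{-1}\le1$. By exchangeability, (d) fails with probability at most $1/2$. Condition (e) fails with probability at most $2\varepsilon_N(Q)\le1/8$. Hence $\Pr(E)\ge3/16$. On $E$ we have $|F|\le eT'/m+6$.

On (a), define a transversal $L^*$ of the joint array as follows. For $i\notin F$, it picks column $L_i'$ of $V$. For $i\in F$, it picks the first occurrence of $A_i$ in row $i$ of $V^*$. Then $\omega_{L^*}=A'$, so $\omega[L^*\leftarrow B']$ is a rearrangement of $\omega$.

For a transversal $l$ of the joint array, let $f(l)$ be the number of its entries in $V^*$, so that $f(L^*)=|F|$. Put
\[
W(\xi)=\prod_i(1+w_i/m)^{-1/2},\qquad
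\Psi(\xi,l,\omega)=(m')^{-f(l)}\,W(\xi)\,\ell(\omega[l\leftarrow B])^{1/2}.
\]
On $E$, the invariance of $\ell/g$ gives
\[
\Psi(\xi',L^*,\omega)^2\ge\tfrac12(m')^{-12}e^{\Gamma(\xi')}>\tfrac12e^{2s/m+10}.
\]
Therefore
\begin{equation}\label{eq:below}
\Ep[\Psi(\xi',L^*,\omega);E]\ge\frac{3e^5}{16\sqrt2}\,e^{s/m}>19\,e^{s/m}.
\end{equation}

We now bound the same expectation from above. Let $a$ be the density of the law of $A$ with respect to $Q^s$. Given $(\xi,\omega,L)$, the transversal $L'$ is chosen with probability $a(V^+_{L'})/(m^sZ)$, and then $\xi'$ is drawn from the law of $\xi$ given $A=V^+_{L'}$. Distinct values of $L'$ give distinct values of $L^*$. So, on (a) and (b), the conditional probability of $L^*=l$ is at most $16m^{-s}a(\omega_l)$. Integrating over $\omega$ yields
\begin{equation}\label{eq:dominate}
\Ep[\Psi(\xi',L^*,\omega);E]\le16\sum_lm^{-s}(m')^{-f(l)}\,\Ep\big[W(\xi)\,\ell(\tilde\omega[l\leftarrow B])^{1/2}\big],
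\end{equation}
where $\tilde\omega\sim Q^N$ is independent of $\xi$.

The weights $m^{-s}(m')^{-f(l)}$ are $(1+1/m)^s$ times a probability law $\mu$ on transversals. Under $\mu$ the coordinates are independent, with point probabilities at most $1/m$. Let $h_B$ be the density of $\Ep[W(\xi);B\in\cdot\,]$ with respect to $Q^s$. The right side of \eqref{eq:dominate} is then at most
\[
16e^{s/m}\int\ell(\omega)^{1/2}\sum_l\mu(l)h_B(\omega_l)\,\dd Q^N(\omega).
\]
The first factor in the integral has $L^2$ norm one. By Lemma~\ref{lem:second}, applied to $(B,w)$ with $b=1$, the second has $L^2$ norm at most one. The resulting bound $16e^{s/m}$ contradicts \eqref{eq:below}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixture}]
It suffices to obtain distance $5\delta$. Mix $Q$ with a distribution that has a positive density, giving the latter weight $\eta$. This changes $Q^n$ by at most $n\eta$ and $\varepsilon_N(Q)$ by at most $2N\eta$. At a cost of $\delta$, we may thus assume that $q>0$ and $\varepsilon_N(Q)\le1/16$.

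Let $c\ge2$ be a large constant depending only on $\delta$, and put
\[
s=\lceil cn^2\rceil,\quad J=\lceil cn\log(n+1)\rceil,\quad
\lambda_1=\frac{1+\log J}{\delta},\quad\lambda_2=2\lambda_1\log(1+s),\quad D=\lambda_1J .
\]
Define $m'$ by \eqref{eq:mprime}, and set $\kappa=2e\lambda_1\log m'$ and $m=\lceil4J(\lambda_2+\kappa)\rceil$. Both $m$ and $m'$ are $O(n\log^3(n+1))$, with constants depending only on $\delta$. Hence $N\ge s(m+m')$ for a suitable $C_\delta$.

\medskip
\noindent\textbf{First step: rearranging a replicated sample.}
Write the points of $\cZ$ as $(x,y)$. Draw $x_1,\ldots,x_s$ independently from the first marginal of $Q$. Let $q_i(y)$ be the conditional density of $y$ given $x_i$, and put
\[
\bar q(y)=\sum_iq_i(y),\qquad p_i(y)=q_i(y)/\bar q(y).
\]
Given the $x_i$, draw independent variables $y_{ij}\sim q_i$ and $\zeta_{ijk}\sim\mathrm{Unif}(0,1)$ for $i,k\in[s]$ and $j\in[J]$. We call $(y_{ij},\zeta_{ij1},\ldots,\zeta_{ijs})$ the \emph{trial} $(i,j)$.

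An \emph{option} is either a move $(i,j,k)$ with $k\ne i$ or a stay $(i,1,i)$. Its weight is
\[
w(i,j,k)=\lambda_2\,j\,\frac{p_k(y_{ij})+\zeta_{ijk}+1/s}{p_k(y_{ij})}\quad(k\neq i),\qquad w(i,1,i)=\lambda_2 .
\]
A \emph{selection} consists of one option $(i,j_i,k_i)$ for each $i$, such that $i\mapsto k_i$ is a permutation. It defines $\xi=(A,B,t,w)$ by
\[
A_i=(x_i,y_{ij_i}),\qquad t_i=\lambda_1j_i,\qquad B_{k_i}=(x_{k_i},y_{ij_i}),\qquad w_{k_i}=w(i,j_i,k_i).
\]
Then $B$ is a rearrangement of $A$, and $t_i\le D$.

We claim that, however the selection depends on the data, both $(A,t)$ and $(B,w)$ satisfy \eqref{eq:spread} with an extra factor $\delta^{|I|}$ on the right.

For $A$, bound the integrand by its sum over all $(j_i)_{i\in I}$. For fixed indices, the points $(x_i,y_{ij_i})$ are independent with law $Q$. Since $\sum_j(\lambda_1j)^{-1}\le\delta$, the claim follows.

For $B$, condition on the $x_i$. Bound the integrand by its sum over all choices of options that end at the rows $k\in I$ and start at distinct rows. These options use distinct, hence independent, trials. It is therefore enough to bound, for each $k$, the sum over options ending at $k$ of the density of $y$ weighted by $1/w$. This sum is at most
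\[
\frac{q_k(y)}{\lambda_2}+\sum_{i\ne k}\sum_{j=1}^J\frac{q_i(y)p_k(y)}{\lambda_2j}\int_0^1\frac{\dd\zeta}{\zeta+1/s}
\le\frac{1+(1+\log J)\log(1+s)}{\lambda_2}\,q_k(y)\le\delta q_k(y).
\]
Taking the product over $k\in I$ and averaging over the $x_i$ proves the claim.

Choose a selection that maximizes $\Gamma(\xi)$. Suppose that $\Gamma(\xi)>\Lambda$ with probability at least $\delta$. Conditioned on this event, both pairs are spread by the claim, which contradicts Lemma~\ref{lem:exchange}. Hence
\begin{equation}\label{eq:max}
\Pr\big(\text{every selection has }\Gamma(\xi)\le\Lambda\big)\ge1-\delta .
\end{equation}

\medskip
\noindent\textbf{Second step: duality.}
The value $\Gamma(\xi)$ is the sum, over the selected options, of
\[
\gamma(i,j,k)=\log\frac{e^{H(x_k,y_{ij})}/q_k(y_{ij})}{e^{H(x_i,y_{ij})}/q_i(y_{ij})}-\log\Big(1+\frac{w(i,j,k)}{m}\Big)-\frac{\kappa j}{m},
\]
because the marginal densities of the $x_i$ cancel. Maximizing $\Gamma$ is thus an assignment problem.

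By the duality theorem for that problem, there are numbers $\alpha_i,\beta_k$ such that $\gamma(i,j,k)\le\alpha_i+\beta_k$ for all options and $\sum_i(\alpha_i+\beta_i)=\max\Gamma$. Normalize $\beta_1=0$ and take an optimal vertex of the dual polyhedron, by a fixed rule. Then equality holds for $2s-1$ options whose pairs $(i,k)$ form a spanning tree of the complete bipartite graph. These equalities determine $(\alpha,\beta)$.

Put $z_i=(\alpha_i+\beta_i)_+$. The stay option gives $\alpha_i+\beta_i\ge-(\lambda_2+\kappa)/m\ge-1/(4J)$. So, on the event in \eqref{eq:max},
\begin{equation}\label{eq:z}
\sum_iz_i\le\Lambda+\frac{s}{4J}.
\end{equation}
Define
\[
\rho_k(y)=\frac{e^{H(x_k,y)-\beta_k}}{\sum_le^{H(x_l,y)-\beta_l}},\qquad a_i(y)=e^{z_i}\frac{\rho_i(y)}{p_i(y)} .
\]
With $\sigma=j/J$, the dual constraints imply that, at $y=y_{ij}$,
\begin{equation}\label{eq:agree}
\rho_k\le a_i\{p_k+\sigma(p_k+\zeta_{ijk}+1/s)\}\qquad\text{for all }k\in[s].
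\end{equation}
Indeed, this is trivial for $k=i$. For $k\ne i$, both $\lambda_2j/m$ and $\kappa j/m$ are at most $\sigma/4$, so the constraint gives
\[
\rho_k\le a_ie^{\sigma/4}\{p_k+\sigma(p_k+\zeta_{ijk}+1/s)/4\}.
\]
Now \eqref{eq:agree} follows from $e^{\sigma/4}\le1+\sigma/2$.

\medskip
\noindent\textbf{Third step: from the trials to their distribution.}
Condition on the $x_i$. For a fixed $(\alpha,\beta)$, let $v_{ij}(\alpha,\beta)$ be the probability that trial $(i,j)$ violates \eqref{eq:agree}.

There are at most $s^2J$ options. So the dual solution is one of at most $(s^2J)^{2s}$ candidates, each determined by fewer than $2s$ trials. Given those trials, the probability that no other trial violates \eqref{eq:agree} for that candidate is at most $\exp(2s-\sum_{i,j}v_{ij})$. The dual solution is violated by no trial. By a union bound, with probability at least $1-\delta$ it satisfies
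\begin{equation}\label{eq:compress}
\sum_{i,j}v_{ij}\le2s+2s\log(s^2J)+\log(1/\delta).
\end{equation}

We next bound this sum from below, for any fixed $(\alpha,\beta)$. Given $y_{ij}=y$, a violation occurs if, for some $k$,
\[
\zeta_{ijk}<e_k:=\frac{\rho_k/a_i-p_k}{\sigma}-p_k-\frac1s .
\]
Here $\sum_ke_k=(1/a_i-1)/\sigma-2$, which is at least one if $3\sigma\le1-a_i(y)$. In that case a violation has probability at least $1-e^{-1}>1/2$. At least $J(1-a_i(y))_+/3-1$ values of $j$ satisfy this condition.

For $r>0$ and $z\ge0$ we have $(1-e^zr)_+\ge(e^{-z}-r)_+\ge(1-r)_+-z$. Apply this with $r=\rho_i/p_i$, integrate against $q_i$, and sum over $i$. We obtain
\[
\sum_{i,j}v_{ij}\ge\frac J6\Big(s\Delta-\sum_iz_i\Big)-\frac s2,
\qquad\text{where}\quad\Delta=\frac1s\int\bar q(y)\sum_i\{p_i(y)-\rho_i(y)\}_+\,\dd y .
\]
Together with \eqref{eq:z} and \eqref{eq:compress}, this shows that, with probability at least $1-2\delta$,
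\begin{equation}\label{eq:Delta}
\Delta\le\frac{12\log m'+10}{s}+\frac{16+12\log(s^2J/\delta)}{J}.
\end{equation}
We fix $c$ so large that, for all $n\ge1$, the right side is at most $\delta/n$ and $n^2/s\le\delta$.

\medskip
\noindent\textbf{Final step: the mixture.}
Define two random probability measures by
\[
\hat Q(\dd x,\dd y)=\frac1s\sum_i\delta_{x_i}(\dd x)\,p_i(y)\bar q(y)\,\dd y,\qquad
P(\dd x,\dd y)=\frac1s\sum_i\delta_{x_i}(\dd x)\,\rho_i(y)\bar q(y)\,\dd y .
\]
The measure $P$ has the form \eqref{eq:null}, with
\[
u_1=\sum_ie^{-\beta_i}\delta_{x_i},\qquad u_2(\dd y)=\frac{\bar q(y)\,\dd y}{s\sum_le^{H(x_l,y)-\beta_l}} .
\]
Since $\TV(\hat Q,P)\le\Delta$, inequality \eqref{eq:Delta} gives $\Ep\,\TV(\hat Q^n,P^n)\le3\delta$.

A sample from $\Ep[\hat Q^n]$ is generated by choosing $n$ indices uniformly from $[s]$. If the indices are distinct, the sample has law $Q^n$. Hence $\TV(Q^n,\Ep[\hat Q^n])\le n^2/(2s)\le\delta$. Thus $\TV(Q^n,\Ep[P^n])\le4\delta$, and the initial perturbation adds at most $\delta$.
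\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}[Proof of part (1)]
Let $w=2048/n^3$, $\theta_0=\log(1/w)$ and $N_0=\lfloor n^3/4096\rfloor\ge n$. Let $Q$ have uniform marginals and parameter $\theta_1$. Choose the number of categories, and then $\theta_1$, so large that $N_0$ observations from $Q$ are distinct and diagonal with probability at least $7/8$.

Reject when all $n$ observations are distinct and diagonal. This test has power at least $7/8$. To check its level, write a null distribution as $P(a,a)=u_av_a$ and $P(a,b)=wu_av_b$ for $a\ne b$. Let $D=\sum_au_av_a$, which we may assume positive. Put $p_a=u_av_a/D$ and $\sigma=\sum_a\sqrt{p_a}$. The rejection probability is $D^n$ times the probability that $n$ draws from $p$ are distinct.

Suppose first that $\sigma>n/16$. By the Cauchy--Schwarz inequality,
\[
1-D=w\Big(\sum_au_a\sum_bv_b-D\Big)\ge wD(\sigma^2-1)\ge\frac{wDn^2}{512}=\frac{4D}{n}.
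\]
Hence $D^n\le(1+4/n)^{-n}\le1/5$.

Suppose next that $\sigma\le n/16$. Call $a$ heavy if $p_a\ge1/(4\sigma^2)$. The other categories have total mass at most $\sum_a\sqrt{p_a}/(2\sigma)=1/2$. By Hoeffding's inequality, at least $n/8$ of the first $n/2$ draws are heavy, except with probability $e^{-n/16}\le e^{-4}$. If these draws are distinct, their total mass is at least $n/(32\sigma^2)$. The last $n/2$ draws then avoid them with probability at most $e^{-n^2/(64\sigma^2)}\le e^{-4}$. In both cases the level is below $1/4$, so $n(H,Q)\le n$.

Now let $N\le N_0$, and let $\omega$ be distinct and diagonal. At most $N^l$ permutations move exactly $l$ points, and $Nw\le1/2$. So $R(\omega,\cdot)$ gives the reorderings of $\omega$ equal weights, with total at least
\[
\Big\{1+\sum_{l\ge2}(Nw)^l\Big\}^{-1}\ge\frac23 .
\]
A conditional test of level $1/4$ therefore has average at most $3/8$ over these reorderings. Since $Q^N$ is exchangeable, its power is at most $3/8+1/8<3/4$.
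\end{proof}

\begin{proof}[Proof of part (2)]
Let $\cS$ consist of the $3k+2$ cells
\[
a_j=(j,j,j-1),\quad b_j=(j,0,j),\quad c_j=(0,j,j)\quad(1\le j\le k),\qquad a_{k+1}=(0,0,k),\quad o=(0,0,0).
\]
A function $\gamma$ on $\cS$ has zero one-way margins if and only if $\gamma(o)=-\gamma(a_1)$ and
\[
\gamma(b_j)=\gamma(c_j)=-\gamma(a_j),\qquad\gamma(a_{j+1})=2\gamma(a_j)\qquad(1\le j\le k).
\]
Indeed, these are the equations for all levels of the third variable and the nonzero levels of the first two. The remaining two equations follow because the total is zero. Let $\gamma$ be the solution with $\gamma(a_1)=1$. Every integer solution is an integer multiple of $\gamma$, and $\gamma(a_{k+1})=2^k$.

Let $n=\lceil(3k+2)\log(8k+8)\rceil$. The two canonical statistics are the indicators of $\{a_1,\ldots,a_{k+1}\}$ and of the complement of $\cS$. The null parameter is $(-\log(4n),-\lambda)$. The alternative is $Q(x)\propto e^{-\lambda1\{x\notin\cS\}}$, which has parameter $(0,-\lambda)$. We choose $\lambda$ large below.

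Reject when every $a_j$ is observed among $n$ observations. Under the uniform law on $\cS$, this fails with probability at most $(k+1)e^{-n/(3k+2)}\le1/8$. So the power exceeds $3/4$ for large $\lambda$. Since $\gamma$ has zero margins, every null distribution satisfies
\[
\prod_{j=1}^{k+1}\{4nP(a_j)\}^{\gamma(a_j)}=\prod_{x\in\cS:\,\gamma(x)<0}P(x)^{|\gamma(x)|}\le1 .
\]
Hence some $P(a_j)$ is at most $1/(4n)$, and the level is at most $1/4$.

Now let $N<2^k$. Two different tables supported on $\cS$ with equal margins differ by at least $2^k$ in the cell $a_{k+1}$. So a rearrangement of $\omega\in\cS^N$ either has the same table as $\omega$ or contains a point outside $\cS$. As $\lambda\to\infty$, the law $R(\omega,\cdot)$ therefore tends to the law of a uniform reordering of $\omega$, and $Q^N(\cS^N)\to1$. Thus $\varepsilon_N(Q)\to0$. For large $\lambda$ and all $N<2^k$, every conditional test of level $1/4$ has power at most $1/4+\varepsilon_N(Q)<3/4$.
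\end{proof}

\subsection{Proof of Corollary~\ref{cor:definetti}}\label{app:definetti}

\begin{proof}
We reduce the claim to Theorem~\ref{thm:mixture} by the usual entropy argument for finite de Finetti theorems; see, for example, \citet{Gavalakis}. Let $N=\lceil C_{\delta/2}n^3\log^3(n+1)\rceil$. Enlarging the constants if necessary, we have $n\le N\le M$.

Under $R(\omega,\cdot)$, the $M$ observations are exchangeable and take values in a product set with at most $M^2$ points. Let $\eta_j$ be the entropy of one observation given $j$ others. It is nonincreasing in $j$ and lies in $[0,2\log M]$. Hence some multiple $j$ of $N$ with $j+N\le M$ satisfies $\eta_j-\eta_{j+N-1}\le4N(\log M)/M$.

Condition on the last $j$ observations. Let $\nu$ be the conditional law of the first $N$, and let $Q$ be that of the first one. By the chain rule, the expected Kullback--Leibler divergence of $\nu$ from $Q^N$ is
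\[
\sum_{l=0}^{N-1}(\eta_j-\eta_{j+l})\le4N^2(\log M)/M .
\]
By Pinsker's inequality, $\Ep\,\TV(\nu,Q^N)\le\tau:=\{2N^2(\log M)/M\}^{1/2}$.

Rearranging the first $N$ observations leaves the last $j$ unchanged, so $\nu R=\nu$. It follows that $\varepsilon_N(Q)\le2\,\TV(\nu,Q^N)$. Thus Theorem~\ref{thm:mixture}, on the finite product set with counting measure, applies to $Q$ with probability at least $1-40\tau$. Averaging over the last $j$ observations, the law of the first $n$ is within $\delta/2+41\tau$ of a null mixture. For a suitable $C'_\delta$, the assumption on $M$ gives $41\tau\le\delta/2$. The statement about tests follows because a valid test keeps its level under null mixtures.
\end{proof}

\end{document}
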